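# A Short Proof of the Corner Point Theorems for Overdetermined Linear Systems in the $l_p$-Metric, $0<p<1$

Claude

*Autonomous unpublished manuscript*

Owens and Sreedharan reduced the $l_p$ solution, $0<p<1$, of an inconsistent real system of $m$ linear equations of rank $n$ to a search among at most $\binom mn$ pairs of corner points. We derive their theorems from a single elimination step, estimated by Bernoulli's inequality, and a count of bases. The same step shows that an optimal corner point exists for $0<p\leqslant1$.

## 1. Introduction

Let $A$ be a real $m\times d$ matrix of rank $n$, with $m>d$, and let $b\in\mathbb R^m$ be such that the system

$$A\xi=b$$

has no solution. Errors will be measured by

$$\|y\|_p=\sum_{j=1}^m|y_j|^p, \tag{1.1}$$

where $0<p<1$ unless $p=1$ is expressly admitted. The approximation problem is

(P) Minimize $\|b-A\xi\|_p$ over $\xi\in\mathbb R^d$.

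Owens and Sreedharan [6] treat (P) through a dual problem (P\*). Their main theorems [6, Theorems 5.1 and 5.6] state that every solution of (P\*) is a corner point, and that up to sign there are at most $\binom mn$ corner points, with equality under the Haar condition.

We prove both theorems in full. From a point which is not a corner we pass to one explicit point with an additional zero coordinate, and the new zero itself supplies the strict improvement. Only elementary linear algebra and the non-strict form of Bernoulli's inequality are used. The argument is compared with earlier ones at the end of Section 4.

## 2. Basic Notions

We keep the setting of [6]. Let $K$ be the image of $A$ and $s\ne0$ the orthogonal projection of $b$ on $K^\perp$. Write $(\cdot\mid\cdot)$ for the inner product and $(x)$ for the span of a vector $x$, and put

$$V=K\oplus(s),\qquad B=\{w\in V\mid\|w\|_p\leqslant1\}.$$

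The dual problem is

(P\*) Maximize $(s\mid w)$ over $w\in B$.

Let $D$ be an $m\times(n+1)$ matrix whose columns are a basis of $K$ followed by $s$, and call its rows $r_1,\dots,r_m$. The *Haar condition* requires any $n+1$ of these rows to be linearly independent.

For $z\in\mathbb R^m$ and $I\subset\{1,\dots,m\}$, put

$$J(z)=\{j\mid z_j=0\},\qquad V_I=\{w\in V\mid w_j=0\text{ for all }j\in I\}.$$

The map $\beta\mapsto D\beta$ is an isomorphism of $\{\beta\in\mathbb R^{n+1}\mid r_j\beta=0,\ j\in I\}$ onto $V_I$. Hence

$$\dim V_I=n+1-\operatorname{rank}\{r_j\mid j\in I\}. \tag{2.1}$$

DEFINITION 2.1. A vector $z\in V$ is a *corner point* of $B$ if $\|z\|_p=1$ and $\dim V_{J(z)}=1$. Two corner points $y,z$ are *different* if $y\ne\pm z$.

This is the definition of [6], since the isomorphism above carries the space called $N(z)$ there onto $V_{J(z)}$.

We use Bernoulli's inequality in the form

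$$(1-t)^p\leqslant1-pt,\qquad t\leqslant1,\quad0<p\leqslant1. \tag{2.2}$$

It compares the geometric and arithmetic means of $1-t$ and $1$, with weights $p$ and $1-p$.

## 3. An Elimination Lemma

LEMMA 3.1. *Let $0<p\leqslant1$, and let $z,x\in\mathbb R^m$ satisfy $x\ne0$ and $J(z)\subset J(x)$. Then there are $y\in z+(x)$ and $k\notin J(z)$ such that $J(z)\cup\{k\}\subset J(y)$ and*

$$\|y\|_p+(1-p)|z_k|^p\leqslant\|z\|_p. \tag{3.1.1}$$

*Proof.* Let $j$ run over the indices outside $J(z)$, and put $t_j=x_j/z_j$. Changing the sign of $x$ if necessary, assume that $\sum_j|z_j|^pt_j\geqslant0$. The $t_j$ are not all zero, so the largest of them, $t_k$, is positive. Rescale $x$ so that $t_k=1$.

Then $y=z-x$ vanishes on $J(z)\cup\{k\}$, and $|y_j|^p=|z_j|^p(1-t_j)^p$. Apply (2.2) to each $t_j$. For $j=k$ it reads $0\leqslant1-p$, and so holds with $1-p$ to spare. Thus

$$\|y\|_p+(1-p)|z_k|^p\leqslant\sum_j|z_j|^p(1-pt_j)\leqslant\|z\|_p.\qquad\text{Q.E.D.}$$

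## 4. Main Theorems

The first theorem contains both Theorem 5.1 of [6] and the more general statement on supporting hyperplanes, Theorem 4.5 of [6].

THEOREM 4.1. *Let $0<p<1$. If a nonzero linear functional $f$ on $V$ attains its maximum or minimum over $B$ at $z$, then $z$ is a corner point. In particular, every solution of* (P\*) *is a corner point.*

*Proof.* Replacing $f$ by $-f$ if necessary, we may suppose that $z$ is a maximizer, so that $f(z)>0$. Every $y\in V$ with $f(y)=f(z)$ has $\|y\|_p\geqslant1$, since otherwise $f$ would be larger at $y/\|y\|_p^{1/p}\in B$. In particular, $\|z\|_p=1$.

If $\dim V_{J(z)}\geqslant2$, then $V_{J(z)}$ contains an $x\ne0$ with $f(x)=0$. Lemma 3.1 gives $y\in V$ with $f(y)=f(z)$ and $\|y\|_p<1$, a contradiction. Q.E.D.

THEOREM 4.2. *For $0<p\leqslant1$, the number of different corner points of $B$ is at most $\binom mn$. It equals $\binom mn$ when the Haar condition holds.*

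*Proof.* Call an $n$-element set $I$ a *base* if the rows $r_j$, $j\in I$, are independent. By (2.1), $V_I$ is then a line, and so contains just two vectors $\pm u_I$ with $\|u_I\|_p=1$. They are corner points because $u_I\in V_{J(u_I)}\subset V_I$. Conversely, if $z$ is a corner point, then by (2.1) $J(z)$ contains a base $I$, and $z=\pm u_I$. This proves the bound.

Under the Haar condition every $n$-element set is a base, since $m>n$, and by (2.1) no nonzero vector of $V$ has $n+1$ zero coordinates. Hence $J(u_I)=I$, and the $\binom mn$ bases give different corner points. Q.E.D.

COROLLARY 4.3. *For $0<p<1$, each solution of* (P\*) *vanishes in at least $n$ coordinates, and in exactly $n$ under the Haar condition.*

*Proof.* By Theorem 4.1 it is one of the vectors $\pm u_I$ of the preceding proof. Q.E.D.

The first assertion of Corollary 4.3 goes back, as an interpolation theorem, to Motzkin and Walsh [5, Theorem 6]. It is shown in [6] that the number of zeros alone does not reduce (P) to a finite search when the Haar condition fails, which is the reason for introducing corner points. There, Theorem 4.1 is proved by a second derivative test at points without zero coordinates, followed by a reduction of the general case to that one. Theorem 4.2 is proved by an inductive construction of disjoint families of index sets. Our count is simply the usual count of basic solutions in linear programming.

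Analogous results are known for the minimization of (1.1) subject to linear equations. Ge, Jiang, and Ye [4] identify the local minimizers with the basic solutions, and Peng, Yue, and Li [7] locate the minimizers by means of the extreme points of an auxiliary polytope. The shortest earlier proof known to us is the strict concavity argument of this literature. In our notation, one takes $\epsilon>0$ so small that $z+\epsilon x$ and $z-\epsilon x$ have the same signs as $z$. One then observes that (1.1) is strictly concave on the vectors with those signs, and concludes that one of the two points is better than $z$.

Lemma 3.1 replaces the two perturbed points by one explicit point, and strict concavity by the single tangent inequality (2.2), whose cases of equality are never needed. For Theorem 4.1 alone, the saving over that argument is in what is assumed rather than in length. But a small perturbation brings one no nearer to a corner in the number of zeros, so the existence of a solution and the case $p=1$ call for further arguments. Here both follow from the same lemma, as the next section shows.

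Neither ingredient of the lemma is new. The choice of $k$ is the ratio test of linear programming [1], also familiar from the proof of Carathéodory's theorem. Bounding (1.1) by its tangent is the idea behind successive linearization [3] and reweighted $l_1$ minimization [2]. What we add is the observation that the coordinate removed by the ratio test leaves the slack $(1-p)|z_k|^p$ in the tangent bound, and that this slack proves Theorem 4.1.

## 5. Solution of Problems (P) and (P\*)

The error vectors $b-A\xi$ form the set

$$b+K=\{w\in V\mid(s\mid w)=(s\mid s)\}, \tag{5.1}$$

which does not contain $0$. No compactness argument is needed to find the best of them.

THEOREM 5.1. *Let $0<p\leqslant1$. From any $z\in b+K$, at most $n$ applications of Lemma 3.1 lead to a vector $u\in b+K$ which is a multiple of a corner point and satisfies $\|u\|_p\leqslant\|z\|_p$. Consequently* (P) *has a solution, and some corner point solves* (P\*).

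*Proof.* If $\dim V_{J(z)}\geqslant2$, then $V_{J(z)}$ contains a nonzero $x\in K$, because $K$ has codimension one in $V$. Lemma 3.1 gives $y\in b+K$ with $\|y\|_p\leqslant\|z\|_p$ and $V_{J(y)}\subset V_{J(z)}$. The inclusion is proper since $z\notin V_{J(y)}$. After at most $n$ such steps the dimension is one, which proves the first assertion.

By (5.1), a line through $0$ meets $b+K$ at most once. So, by Theorem 4.2, only finitely many multiples of corner points lie in $b+K$. Choose $u$ among them with $\|u\|_p$ least. By the first assertion $u$ minimizes (1.1) over $b+K$, and any $\xi$ with $A\xi=b-u$ solves (P).

Finally, let $w\in B$ satisfy $(s\mid w)=\alpha(s\mid s)$ with $\alpha>0$. Then $w/\alpha\in b+K$, so that $\|u\|_p\leqslant\alpha^{-p}$, that is, $\alpha\leqslant\|u\|_p^{-1/p}$. Equality holds at the corner point $w=u/\|u\|_p^{1/p}$, which therefore solves (P\*). Q.E.D.

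## 6. The $l_1$-Case

For $p=1$, Theorems 4.2 and 5.1 still reduce both problems to a search among the corner points. The gain in (3.1.1) disappears, however, and other points may be optimal as well. Take $A=(1,-1)^T$ and $b=s=(1,1)^T$. Then $V=\mathbb R^2$, and $z=(\tfrac12,\tfrac12)^T$ solves (P\*) although $\dim V_{J(z)}=2$.

Thus the restriction $p<1$ in Theorem 4.1 is necessary. The extension of [6, Theorem 5.1] to $p=1$, asserted in [6, Section 8], holds for some solution of (P\*), but not in general for every solution.
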